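\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\Vc}{V^{\mathrm{c}}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Yc}{\mathcal{Y}^{\mathrm{c}}}
\newcommand{\ci}{{\mathrm{c},i}}
\newcommand{\nrm}[1]{\Vert #1 \Vert}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Distributed MPC for Smooth Convex Cooperation of Multiagent Systems With Order-Optimal Worst-Case Performance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study dynamically decoupled nonlinear agents with individual constraints, whose cooperative task is to reach the zero set of a smooth convex coupling cost.
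K\"ohler, M\"uller, and Allg\"ower proved that a sequential distributed model predictive control (MPC) scheme achieves such a task asymptotically.
Under their assumptions and with their region of attraction, we give a parallel, non-iterative scheme for which every cooperative equilibrium is stable and the closed loop converges to a single one, for arbitrary finite communication delays.
If the delays have a known bound $\tau$, the stage cost decays as $O(\tau^2L/t^2)$, where $L\ge1$ is a known smoothness constant of the coupling cost.
If, in addition, the dynamics and the inverse equilibrium maps are Lipschitz, the cost accumulated over any horizon from any feasible initial state is at most $C\tau\sqrt L$ times the centralized optimum.
The constant $C$ depends on the individual agents, but not on their number, the graph, or the coupling cost.
Uniformly in the network size, both bounds have the best order possible for deterministic controllers that communicate between neighbors with delay $\tau$ and leave cooperative equilibria at rest.
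In a consensus example with fixed $L$, the corresponding factor of the sequential scheme grows at least linearly with the number of agents.
\end{abstract}

%===============================================================================
\section{Introduction}
Teams of vehicles, robots, or sensors often have to reach a configuration that is specified only by relations between neighbors, as in consensus.
When the agents are nonlinear and constrained, distributed model predictive control (MPC) is a natural way to do so~\cite{Mueller2012}.
For large teams, convergence alone says little, because the transient may deteriorate with every agent that is added.

% Distributed MPC for cooperation
A general framework for such tasks is due to K\"ohler, M\"uller, and Allg\"ower~\cite{KMA}.
It builds on MPC for tracking~\cite{Limon2008,Limon2018,JKoehler2020}: every agent optimizes an artificial reference together with its input, and a convex cost couples the references of neighbors.
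The agents optimize one after another and communicate without delay.
The main result, \cite[Theorem~2]{KMA}, is asymptotic stability of the set of cooperative equilibria.
It gives no rate and no performance bound, and delays and scalability are left open in~\cite[Remark~1]{KMA}.
Periodic tasks are treated in~\cite{KMAperiodic}.
The scheme in~\cite{KMAdynamic} also admits coupling constraints and has performance bounds that improve with the prediction horizon, but it solves a network-wide problem in every time step.
That paper notes that it is unclear how to obtain a performance bound for the sequential schemes.
The recent schemes~\cite{Bai2026,Pierer2026} also iterate within a time step; the latter is locally exponentially stable under bounded delays if it iterates often enough.

% Performance of local controllers
A distributed controller can be compared with the centralized optimum through the worst-case ratio of their costs, called the competitive ratio (cf.~\cite{Langbort2010}).
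Local controllers are known to be nearly optimal under uniform stabilizability and detectability~\cite{Shin2023} or under strong convexity~\cite{Lin2022}.
For costs that penalize only differences between neighbors, such conditions do not hold uniformly in the network size~\cite{Jovanovic2005}, and the optimal feedback may need the states of all agents~\cite{Cao2010}.

% Contribution
In this paper, we show that a competitive ratio independent of the network size is nevertheless attainable in the setting of~\cite{KMA}.
In the proposed scheme, all agents work in parallel.
In each time step, an agent solves one local problem with the constraints of~\cite{KMA} and sends at most one output-sized vector to its neighbors.
Let $L\ge1$ be a smoothness constant of the coupling cost.
Under the assumptions of~\cite{KMA}, we prove the following.
\begin{enumerate}
\item For arbitrary finite delays, the set of cooperative equilibria is asymptotically stable with the same region of attraction as in~\cite{KMA}. Moreover, each of its points is stable, and the closed loop converges to one of them (Theorem~\ref{thm:stability}).
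\item If the delays are at most $\tau$, the stage cost is $O(\tau^2L/t^2)$ (Theorem~\ref{thm:main}).
\item If, in addition, the dynamics and the inverse equilibrium maps are Lipschitz, the competitive ratio is at most $C\tau\sqrt L$ over every horizon. Here, $C$ depends only on properties of single agents (Theorem~\ref{thm:main}).
\end{enumerate}
No growth condition on the coupling cost is needed.
Uniformly in the network size, the orders in 2) and 3) cannot be improved by any deterministic controller whose messages need $\tau$ steps per edge and which leaves cooperative equilibria at rest (Theorem~\ref{thm:lower}).
A change of the control law is necessary for 3): for consensus of $m$ agents on a path, the ratio is at least of order $m$ for the scheme of~\cite{KMA}, and also for that of~\cite{KMAdynamic} with a fixed horizon and quadratic penalties (Proposition~\ref{prop:old}).

These gains have a price.
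Unlike in~\cite{KMA}, the agents must know $L$, and their measured states influence the communicated data only at certain restart times.
Unlike~\cite{KMAdynamic}, we do not treat coupling constraints or periodic tasks.

% Origin of the ideas
The building blocks of the scheme are known.
Local predictive controllers that follow a separately negotiated target appear in~\cite{Keviczky2008,Carron2020,Han2026}.
Our negotiation is Nesterov's method~\cite{Nesterov1983} in the feasible form of~\cite{Auslender2006,Tseng2008}, with restarts (cf.~\cite{Necoara2019}) and a local synchronizer~\cite{Awerbuch1985}.
Acceleration was applied to consensus and formation control in~\cite{Olshevsky2017}, and lower bounds based on the speed of information on a path are standard in distributed optimization~\cite{Scaman2017}.
To our knowledge, the competitive ratio and its matching lower bound are new.
The idea is to compare the closed loop with a \emph{moving} point on the centralized optimal trajectory and to sum the resulting estimates with Hardy's inequality.
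This use of Hardy's inequality parallels the classical comparison of the $K$-method and the trace method of interpolation~\cite{Lunardi}.

Sections~\ref{sec:setup} and~\ref{sec:scheme} describe the system and the scheme.
Section~\ref{sec:analysis} contains the closed-loop guarantees, Section~\ref{sec:example} the lower bounds, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}
We write $\nrm{\cdot}$ for the Euclidean norm, $\nrm{x}_Q^2=x^\top Qx$, and $|x|_{\mathcal S}$ for the distance from $x$ to a set $\mathcal S$.
The projection onto a closed convex set $\mathcal S$ is $P_{\mathcal S}$, and $\mathbf 1$ is the vector of ones.
Dropping the agent index means stacking vectors and maps, taking products of sets, and forming block-diagonal matrices.
The gradient with respect to the $i$-th block is $\nabla_i$.

%===============================================================================
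\section{Multiagent system and communication}\label{sec:setup}
Agent $i\in\{1,\dots,m\}$ is described by
\begin{equation*}
x_i(t+1)=f_i(x_i(t),u_i(t)),\qquad y_i(t)=h_i(x_i(t),u_i(t)),\qquad t\in\mathbb N_0,
\end{equation*}
with finite-dimensional state, input, and output, and continuous $f_i$ and $h_i$.
It measures its state and has to satisfy $(x_i(t),u_i(t))\in\mathcal Z_i$, where $\mathcal Z_i$ is compact.

The agents are the vertices of a simple undirected graph $\mathcal G$, and $\mathcal N_i$ is the set of neighbors of agent $i$.
Only neighbors exchange messages.
A message sent at time $t$ has delay $d\in\mathbb N$ if the receiver can use it from time $t+d$ on.
Delays may differ from message to message and need not be bounded, but each is finite.
This includes lost messages, provided they are resent until they arrive.

%===============================================================================
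\section{Parallel distributed MPC for cooperation}\label{sec:scheme}
The following three assumptions collect what we use of Assumptions~1--4 and Definition~1 of~\cite{KMA}.
The first describes the admissible artificial references, called \emph{cooperation outputs}.

\begin{assumption}\label{asm:ref}
For each $i$, there are a compact convex set $\Y_i$ and a Lipschitz map $g_i=(g_{x,i},g_{u,i}):\Y_i\to\operatorname{int}\mathcal Z_i$ such that $g_{x,i}$ is injective, $f_i(g_i(y))=g_{x,i}(y)$, and $h_i(g_i(y))=y$ for all $y\in\Y_i$.
\end{assumption}

With positive definite $Q_i$ and $R_i$, let
\begin{equation*}
\ell_i(x,u,y)=\nrm{x-g_{x,i}(y)}_{Q_i}^2+\nrm{u-g_{u,i}(y)}_{R_i}^2,\qquad \ell=\textstyle\sum_i\ell_i .
\end{equation*}
Fix a prediction horizon $N\ge1$.
An input sequence $\hat u$ is admissible for $(x,y)$ if the resulting states $\hat x$ with $\hat x(0)=x$ satisfy
\begin{equation}\label{eq:constraints}
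(\hat x(k),\hat u(k))\in\mathcal Z_i\quad(0\le k<N),\qquad \hat x(N)\in\mathcal X_i^{\mathrm f}(y).
\end{equation}
Its tracking cost is $J_i^{\mathrm{tr}}(x,\hat u,y)=\sum_{k=0}^{N-1}\ell_i(\hat x(k),\hat u(k),y)+V_i^{\mathrm f}(\hat x(N),y)$.
Let $W_i(x,y)$ be the infimum of this cost over admissible $\hat u$, with $W_i=\infty$ if there is none.

\begin{assumption}\label{asm:terminal}
The terminal cost $V_i^{\mathrm f}\ge0$ is continuous and the terminal sets $\mathcal X_i^{\mathrm f}(y)$ are compact.
For all $y\in\Y_i$ and $x\in\mathcal X_i^{\mathrm f}(y)$, there is $u$ with $(x,u)\in\mathcal Z_i$, $f_i(x,u)\in\mathcal X_i^{\mathrm f}(y)$, and
$V_i^{\mathrm f}(f_i(x,u),y)\le V_i^{\mathrm f}(x,y)-\ell_i(x,u,y)$.
There are $c_{\mathrm u,i},\epsilon_i>0$ such that, for all $y\in\Y_i$,
\begin{equation}\label{eq:local}
\nrm{x-g_{x,i}(y)}_{Q_i}\le\epsilon_i\quad\Longrightarrow\quad W_i(x,y)\le c_{\mathrm u,i}\nrm{x-g_{x,i}(y)}_{Q_i}^2 .
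\end{equation}
\end{assumption}

\begin{assumption}\label{asm:cost}
The cost for cooperation $\Vc:\Y\to\mathbb R_{\ge0}$ is convex, continuously differentiable, and of the form $\Vc(y)=\sum_i\sum_{j\in\mathcal N_i}\Vc_{ij}(y_i,y_j)$.
Its zero set $\Yc$ is non-empty.
For fixed $y_j\in\Y_j$, $j\ne i$, the map $y_i\mapsto\nabla_i\Vc(y)$ is $L_i$-Lipschitz on $\Y_i$.
\end{assumption}

The task is to steer the outputs to $\Yc$.
We call $g(\zeta)$ with $\zeta\in\Yc$ a \emph{cooperative equilibrium} and set $\Yc_x=g_x(\Yc)$.
The scheme uses a number $L\ge1$ such that
\begin{equation}\label{eq:smooth}
\Vc(y')\le\Vc(y)+\nabla\Vc(y)^\top(y'-y)+\tfrac L2\nrm{y'-y}^2\qquad\text{for all }y,y'\in\Y .
\end{equation}
The next lemma, proved in the Appendix, shows that $L$ need not grow with $m$ if the degrees and the $L_i$ are bounded.

\begin{lemma}\label{lm:smooth}
Let Assumption~\ref{asm:cost} hold, and let $\chi\le1+\max_i|\mathcal N_i|$ be the chromatic number of $\mathcal G$.
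Then~\eqref{eq:smooth} holds for every $L\ge\chi\max_iL_i$.
\end{lemma}

Each agent keeps a \emph{proposal} $p_i\in\Y_i$, and its MPC problem is
\begin{equation}\label{eq:MPC}
H_i(x_i,p_i)=\min_{\hat u,\;y_\ci\in\Y_i}\;J_i^{\mathrm{tr}}(x_i,\hat u,y_\ci)+\nrm{y_\ci-p_i}^2\quad\text{subject to~\eqref{eq:constraints} for }(x_i,y_\ci).
\end{equation}
As in~\cite{KMA}, we suppose that feasible MPC problems attain their minimum.
Any minimizer may be used, and $y_\ci^*(t)$ denotes its cooperation output at time $t$.
The set $\mathcal X_N$ of states at which~\eqref{eq:MPC} is feasible for all agents does not depend on $p$.
It is the region of attraction in~\cite[Theorem~2]{KMA}.

The proposals are updated in \emph{rounds} $r\in\mathbb N_0$.
The \emph{restart rounds} are $r_0=0$ and $r_{k+1}=r_k+T_k$ with $T_k=2^k$.
For $r_k\le r<r_{k+1}$, let $\theta(r)=2/(r-r_k+2)$ and $\alpha(r)=(r-r_k+1)/(2L)$, and define
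\begin{subequations}\label{eq:update}
\begin{align}
v_i(r)&=(1-\theta(r))\,p_i(r)+\theta(r)\,z_i(r),\label{eq:v}\\
z_i(r+1)&=P_{\Y_i}\big[z_i(r)-\alpha(r)\nabla_i\Vc(v(r))\big],\label{eq:z}\\
p_i(r+1)&=(1-\theta(r))\,p_i(r)+\theta(r)\,z_i(r+1).\label{eq:p}
\end{align}
\end{subequations}
All these vectors lie in $\Y_i$, and $\nabla_i\Vc(v(r))$ involves only $v_i(r)$ and $v_j(r)$, $j\in\mathcal N_i$.

\begin{algorithm}[Parallel MPC scheme with parameters $L$ and $\tau\in\mathbb N$]\label{alg}
At $t=0$, agent $i$ opens round $0$ and solves~\eqref{eq:MPC} without the term $\nrm{y_\ci-p_i}^2$.
It applies the first optimal input, sets $p_i(0)=y_\ci^*(0)$, and performs Step~3.
At each $t\ge1$, it does the following.
\begin{enumerate}
\item If its current round $r$ was opened at least $\tau$ steps ago and it holds $v_j(r)$ for all $j\in\mathcal N_i$, it evaluates~\eqref{eq:z} and~\eqref{eq:p} and opens round $r+1$.
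\item It solves~\eqref{eq:MPC} with $x_i(t)$ and the proposal of its current round, and applies the first optimal input.
\item If it has opened a round $r$ in this time step, it first overwrites $z_i(r)$ by $y_\ci^*(t)$ in case $r$ is a restart round. It then sends $v_i(r)$ from~\eqref{eq:v}, labeled with $r$, to its neighbors.
\end{enumerate}
\end{algorithm}

\begin{remark}\label{rem:rounds}
Since delays are finite, induction on $r$ shows that every agent opens every round.
We denote the opening time by $t_i(r)$.
If all delays are at most $\tau$, then $t_i(r)=\tau r$ for all $i$.
The solution computed at $t=0$ also solves~\eqref{eq:MPC} with $p_i=p_i(0)$.
\end{remark}

%===============================================================================
\section{Stability and performance of the closed-loop system}\label{sec:analysis}
Throughout this section, Assumptions~\ref{asm:ref}--\ref{asm:cost} hold, $L\ge1$ satisfies~\eqref{eq:smooth}, and $(x(t),u(t))$ is the closed loop under Algorithm~\ref{alg} with $x(0)=x_0\in\mathcal X_N$.
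Feasibility follows as in~\cite[Theorem~1]{KMA}.

\begin{theorem}\label{thm:feasibility}
Problem~\eqref{eq:MPC} is feasible for all agents at all times, and $(x(t),u(t))\in\mathcal Z$ for all $t$.
\end{theorem}
\begin{IEEEproof}
Let $(\hat u,y)$ solve~\eqref{eq:MPC} at the state $x$ of agent $i$, and let $x^+=f_i(x,\hat u(0))$.
Shifting $\hat u$ and appending the input from Assumption~\ref{asm:terminal} gives an admissible sequence for $(x^+,y)$, and
\begin{equation}\label{eq:shift}
W_i(x^+,y)\le W_i(x,y)-\ell_i(x,\hat u(0),y).
\end{equation}
The proposal does not enter the constraints, so the claim follows by induction.
\end{IEEEproof}

We need to keep track of how constants depend on the data.
By compactness and continuity, the finite values of $W_i$ are bounded by some $\bar W_i$.
Choose $\epsilon,c,D,G>0$ such that, for all $i$ and $y,y'\in\Y_i$,
\begin{equation*}
\epsilon\le\epsilon_i,\quad c\ge\max\{1,c_{\mathrm u,i},\bar W_i/\epsilon^2\},\quad \nrm{y-y'}\le D,\quad \ell_i(g_i(y),y')\le G^2\nrm{y-y'}^2 .
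\end{equation*}
An \emph{agent constant} is a number that depends only on $\epsilon,c,D,G$ and, where Assumption~\ref{asm:Lipschitz} below is invoked, on the constant $M$ in it.
In particular, it is independent of $m$, $\mathcal G$, $\Vc$, $L$, $\tau$, the delays, and $x_0$.
The letter $C$ denotes agent constants and may change from line to line.

Distinguishing whether or not $\nrm{x-g_{x,i}(y)}_{Q_i}\le\epsilon$ yields, for every $y\in\Y_i$,
\begin{align}
W_i(x,y)&\le c\nrm{x-g_{x,i}(y)}_{Q_i}^2&&\text{if }W_i(x,y)<\infty,\label{eq:upper}\\
\textstyle\inf_{y'\in\Y_i}W_i(x,y')&\le c\nrm{x-g_{x,i}(y)}_{Q_i}^2&&\text{if~\eqref{eq:MPC} is feasible at }x.\label{eq:upper2}
\end{align}
Also, $W_i(x,y)\ge\nrm{x-g_{x,i}(y)}_{Q_i}^2$ because $N\ge1$.

We first bound how far an agent lags behind a moving proposal.
The proof uses the two candidates from~\cite{JKoehler2020,KMA}.

\begin{lemma}\label{lm:tracking}
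There is an agent constant $\rho\in(0,1)$ with the following property.
If agent $i$ solves~\eqref{eq:MPC} at $(x,p)$ with $p\in\Y_i$, and $x^+$ is its next state, then
\begin{equation*}
\sqrt{H_i(x^+,p')}\le\rho\sqrt{H_i(x,p)}+\nrm{p'-p}\qquad\text{for all }p'\in\Y_i .
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $y$ be the optimal cooperation output, $w=W_i(x,y)$, and $b=\nrm{y-p}$, so that $H:=H_i(x,p)=w+b^2$.
Set
\begin{equation*}
\vartheta=\min\Big\{\frac{\epsilon}{(1+G)D},\ \frac1{1+c(1+G)^2}\Big\},\qquad \rho^2=1-\frac{\vartheta^2}{2c}.
\end{equation*}
Suppose that $w\ge\vartheta^2b^2$.
Then $w\ge\vartheta^2H/2$.
Keeping $y$ and using~\eqref{eq:shift} and~\eqref{eq:upper}, we get $H_i(x^+,p)\le H-w/c\le\rho^2H$.

Suppose that $w<\vartheta^2b^2$, and let $\hat y=y+\vartheta(p-y)\in\Y_i$.
Since $\nrm{x^+-g_{x,i}(y)}_{Q_i}^2\le W_i(x^+,y)\le w$, we have $\nrm{x^+-g_{x,i}(\hat y)}_{Q_i}\le(1+G)\vartheta b\le\epsilon$.
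Hence, by~\eqref{eq:local},
\begin{equation*}
H_i(x^+,p)\le c(1+G)^2\vartheta^2b^2+(1-\vartheta)^2b^2\le(1-\vartheta)b^2\le\rho^2H .
\end{equation*}
Finally, $\sqrt{H_i(x^+,\cdot)}$ is $1$-Lipschitz, being an infimum of the $1$-Lipschitz functions $(W_i(x^+,y')+\nrm{y'-\cdot}^2)^{1/2}$.
\end{IEEEproof}

Let $\eta_i(r)=H_i(x_i(t_i(r)),p_i(r))^{1/2}$ and $\eta(r)=(\sum_i\eta_i(r)^2)^{1/2}$.
By Lemma~\ref{lm:tracking}, $H_i$ does not increase within a round, and with Minkowski's inequality,
\begin{equation}\label{eq:eta}
\eta(r+1)\le\rho\,\eta(r)+\nrm{p(r+1)-p(r)} .
\end{equation}
If agent $i$ is in round $r$ at time $t$, the triangle inequality through $g_i(y_\ci^*(t))$ gives
\begin{equation}\label{eq:state}
\sqrt{\ell_i(x_i(t),u_i(t),y)}\le(1+G)\,\eta_i(r)+G\nrm{p_i(r)-y}\qquad\text{for all }y\in\Y_i .
\end{equation}
We may therefore argue in terms of rounds, whatever the delays are.
Let $a_k\in\Y$ be the $k$-th restart point, whose blocks are $y_\ci^*(t_i(r_k))$.
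By~\eqref{eq:MPC},
\begin{equation}\label{eq:anchor}
\nrm{a_k-p(r_k)}\le\eta(r_k).
\end{equation}
For $\zeta\in\Y$, define
\begin{equation*}
\nu(\zeta)=\sqrt{\Vc(\zeta)/L},\qquad \Delta_k(\zeta)=\nrm{a_k-\zeta}+\eta(r_k),\qquad E(r)=\eta(r)+\nu(p(r)).
\end{equation*}
From~\eqref{eq:upper2} and the initialization, we have for all $\zeta\in\Y$
\begin{equation}\label{eq:init}
\eta(0)\le\sqrt c\,\nrm{x_0-g_x(\zeta)}_Q,\qquad \nrm{g_x(a_0)-g_x(\zeta)}_Q\le(1+\sqrt c)\nrm{x_0-g_x(\zeta)}_Q .
\end{equation}

The next two lemmas compare the closed loop with a point $\zeta$.
It is essential that $\zeta$ need not belong to $\Yc$.

\begin{lemma}\label{lm:epoch}
Let $B=2+4(1-\rho)^{-2}$.
For any choice of the lengths $T_k\in\mathbb N$, all $k$, $1\le s\le T_k$, and $\zeta\in\Y$,
\begin{align}
\nrm{p(r_k+s)-\zeta}&\le\Delta_k(\zeta)+s\,\nu(\zeta),\label{eq:epochdist}\\
E(r_k+s)&\le\tfrac Bs\big(\Delta_k(\zeta)+s\,\nu(\zeta)\big),\label{eq:epochE}\\
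E(r_k+s)&\le2B\,E(r_k).\label{eq:epochmono}
\end{align}
\end{lemma}
\begin{IEEEproof}
Write $p^0=z^0=a_k$.
For $s\ge1$, let $p^s=p(r_k+s)$, and let $z^s$ be $z(r_k+s)$ before any overwriting.
Since $\theta(r_k)=1$, these sequences satisfy~\eqref{eq:update} with $\theta_s=2/(s+2)$ and $\alpha_s=(s+1)/(2L)$.
Abbreviate $d=\nrm{a_k-\zeta}$ and $\nu=\nu(\zeta)$.

We recall the standard estimate for the accelerated method~\cite{Auslender2006,Tseng2008}.
With $A_s=s(s+1)/(4L)$, we have $A_{s+1}=A_s+\alpha_s$, $\theta_s=\alpha_s/A_{s+1}$, and $LA_{s+1}\theta_s^2\le1$.
Let $l\le\Vc$ be the linearization of $\Vc$ at $v^s=v(r_k+s)$.
Using~\eqref{eq:smooth} and $p^{s+1}-v^s=\theta_s(z^{s+1}-z^s)$, we get
\begin{align*}
A_{s+1}\Vc(p^{s+1})&\le A_s\,l(p^s)+\alpha_s\,l(z^{s+1})+\tfrac12\nrm{z^{s+1}-z^s}^2\\
&\le A_s\Vc(p^s)+\alpha_s\Vc(\zeta)+\tfrac12\nrm{z^s-\zeta}^2-\tfrac12\nrm{z^{s+1}-\zeta}^2 .
\end{align*}
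The second step holds because $z^{s+1}$ minimizes the $1$-strongly convex function $\alpha_sl+\frac12\nrm{\cdot-z^s}^2$ over $\Y$.
Summation gives
\begin{equation}\label{eq:acc}
A_s\Vc(p^s)+\tfrac12\nrm{z^s-\zeta}^2\le A_s\Vc(\zeta)+\tfrac12d^2 .
\end{equation}

Since $\Vc\ge0$ and $2LA_s\le s^2$, it follows that $\nrm{z^s-\zeta}\le d+s\nu$.
The same bound holds for $p^s$, which is a convex combination of $z^0,\dots,z^s$.
This proves~\eqref{eq:epochdist}.
For $s\ge1$, these bounds and~\eqref{eq:acc} also give
\begin{equation*}
\nrm{p^s-p^{s-1}}=\theta_{s-1}\nrm{z^s-p^{s-1}}\le4(d/s+\nu),\qquad \nu(p^s)\le\nu+2d/s .
\end{equation*}
By~\eqref{eq:eta} and~\eqref{eq:anchor}, $\eta(r_k+1)\le2\eta(r_k)+\nrm{p^1-p^0}$.
Iterating~\eqref{eq:eta} then yields
\begin{equation*}
\eta(r_k+s)\le2\rho^{s-1}\eta(r_k)+4\sum_{j=1}^s\rho^{s-j}\Big(\frac dj+\nu\Big)\le\frac4{(1-\rho)^2}\Big(\frac{\eta(r_k)+d}s+\nu\Big),
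\end{equation*}
where we used $1/j\le(s-j+1)/s$ and $\sum_{n\ge0}(n+1)\rho^n=(1-\rho)^{-2}$.
Adding the bound on $\nu(p^s)$ proves~\eqref{eq:epochE}.
For~\eqref{eq:epochmono}, take $\zeta=p(r_k)$ in~\eqref{eq:epochE} and note that $\Delta_k(p(r_k))\le2\eta(r_k)$.
\end{IEEEproof}

Each restart feeds the lag of the agents back into the proposals.
With $T_k=2^k$, all restarts together cost only a constant factor.

\begin{lemma}\label{lm:comparison}
For all $\zeta\in\Y$ and $k\in\mathbb N_0$,
\begin{align}
\eta(r)+\nrm{p(r)-\zeta}&\le C\big(\Delta_k(\zeta)+r\,\nu(\zeta)\big),&&r\ge r_k,\label{eq:dist}\\
E(r)&\le C\Big(\nu(\zeta)+\frac{\Delta_0(\zeta)}{r+1}\Big),&&r\ge1.\label{eq:E}
\end{align}
\end{lemma}
\begin{IEEEproof}
We omit the argument $\zeta$.
By~\eqref{eq:anchor}, \eqref{eq:epochdist}, and~\eqref{eq:epochE},
\begin{equation*}
\Delta_{k+1}\le\nrm{p(r_{k+1})-\zeta}+2\eta(r_{k+1})\le(1+2B/T_k)(\Delta_k+T_k\nu).
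\end{equation*}
With the agent constant $\Pi=\prod_{k\ge0}(1+2B\,2^{-k})<\infty$, induction gives
\begin{equation}\label{eq:Delta}
\Delta_j\le\Pi\,(\Delta_k+r_j\nu)\qquad\text{for }j\ge k .
\end{equation}
For $r>r_k$, \eqref{eq:dist} follows by inserting~\eqref{eq:Delta} into~\eqref{eq:epochdist} and~\eqref{eq:epochE}.
For $r=r_k$, it follows from~\eqref{eq:anchor}.

Since $r_{k+1}+1=2T_k$, \eqref{eq:epochE} and~\eqref{eq:Delta} give
\begin{equation*}
E(r_{k+1})\le\frac{B\Pi}{T_k}(\Delta_0+r_{k+1}\nu)\le2B\Pi\Big(\nu+\frac{\Delta_0}{r_{k+1}+1}\Big).
\end{equation*}
This is~\eqref{eq:E} for the restart rounds $r_1=1,r_2,\dots$
For $r_k<r<r_{k+1}$ with $k\ge1$, use~\eqref{eq:epochmono} and $r+1\le2(r_k+1)$.
\end{IEEEproof}

We now obtain the stability result.
The controller has memory, so stability refers to perturbations of $x_0$, with the memory initialized as in Algorithm~\ref{alg}.

\begin{theorem}\label{thm:stability}
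Let Assumptions~\ref{asm:ref}--\ref{asm:cost} hold, and let the delays be finite but otherwise arbitrary.
\begin{enumerate}
\item For every $\varepsilon>0$, there is $\delta>0$, independent of the delays, such that $\zeta\in\Yc$ and $\nrm{x_0-g_x(\zeta)}\le\delta$ imply $\nrm{x(t)-g_x(\zeta)}\le\varepsilon$ for all $t$.
\item For every $x_0\in\mathcal X_N$, there is $y_\infty\in\Yc$ with $(x(t),u(t))\to g(y_\infty)$ and $y(t)\to y_\infty$.
\end{enumerate}
In particular, $\Yc_x$ is asymptotically stable with region of attraction $\mathcal X_N$.
\end{theorem}
\begin{IEEEproof}
For $\zeta\in\Yc$ we have $\nu(\zeta)=0$.
Hence~\eqref{eq:state} and~\eqref{eq:dist} give $\nrm{x_i(t)-g_{x,i}(\zeta_i)}_{Q_i}\le C\Delta_0(\zeta)$ for all $i$ and $t$.
The map $g_x$ is continuous and injective on a compact set, so its inverse is uniformly continuous.
By~\eqref{eq:init}, $\Delta_0(\zeta)$ thus tends to zero with $\nrm{x_0-g_x(\zeta)}$, uniformly in $\zeta$.
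This proves 1).

By~\eqref{eq:E} with any $\zeta\in\Yc$, we have $\eta(r)\to0$ and $\Vc(p(r))\to0$.
Let $y_\infty$ be an accumulation point of $(a_k)$.
Then $y_\infty\in\Yc$ by~\eqref{eq:anchor}, and $\Delta_k(y_\infty)\to0$ along a subsequence.
Now~\eqref{eq:dist} with $\zeta=y_\infty$ shows that the whole sequence $p(r)$ converges to $y_\infty$.
Statement 2) follows from~\eqref{eq:state}, Remark~\ref{rem:rounds}, and continuity of $h$.
\end{IEEEproof}

To measure performance, we use the tracking cost and the cost for cooperation, evaluated at the most favorable cooperation output:
\begin{equation}\label{eq:Lambda}
\Lambda(x,u)=\min_{y\in\Y}\;\ell(x,u,y)+\Vc(y).
\end{equation}
This stage cost involves no variable of any controller.
It is small if and only if $(x,u)$ is close to an equilibrium with a small cost for cooperation, and it vanishes exactly at cooperative equilibria.
For $K\in\mathbb N\cup\{\infty\}$, let
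\begin{equation*}
J_K(x_0)=\sum_{t=0}^{K-1}\Lambda(x(t),u(t))
\end{equation*}
be the closed-loop cost.
Let $J_K^*(x_0)$ be the infimum of the same sum over \emph{all} input sequences that satisfy the constraints $\mathcal Z$ from $x_0$.
This benchmark knows all states without delay, may choose any final configuration, and has no terminal constraint.
For the comparison with it, we need one condition beyond those of~\cite{KMA}.

\begin{assumption}\label{asm:Lipschitz}
There is $M>0$ such that, for all $i$, $(x,u)\in\mathcal Z_i$, and $y,y'\in\Y_i$,
\begin{equation*}
\nrm{f_i(x,u)-f_i(g_i(y))}_{Q_i}\le M\sqrt{\ell_i(x,u,y)},\qquad \nrm{y-y'}\le M\nrm{g_{x,i}(y)-g_{x,i}(y')}_{Q_i}.
\end{equation*}
\end{assumption}

This holds, for example, if $f_i$ is Lipschitz on $\mathcal Z_i$ and the output is a Lipschitz function of the state alone.
Remark~\ref{rem:needed} shows that the assumption cannot be omitted from part 2) of the following main result.

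\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:ref}--\ref{asm:cost} hold, and let all delays be at most $\tau$.
There are agent constants $C$ such that the following holds for all $x_0\in\mathcal X_N$.
\begin{enumerate}
\item With $d_0=|y_{\mathrm c}^*(0)|_{\Yc}+\eta(0)$,
\begin{equation}\label{eq:rate}
\Lambda(x(t),u(t))\le C\,\frac{\tau^2L\,d_0^2}{(t+1)^2}\qquad\text{for all }t\in\mathbb N_0 .
\end{equation}
\item If Assumption~\ref{asm:Lipschitz} also holds, then
\begin{equation}\label{eq:competitive}
J_K(x_0)\le C\,\tau\sqrt L\;J_K^*(x_0)\qquad\text{for all }K\in\mathbb N\cup\{\infty\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Write $\Lambda(t)=\Lambda(x(t),u(t))$.
We claim that, for all $t$ and all $\zeta\in\Y$,
\begin{equation}\label{eq:oracle}
\Lambda(t)\le C\Big(\Vc(\zeta)+\min\Big\{1,\frac{\tau^2L}{(t+1)^2}\Big\}\Delta_0(\zeta)^2\Big).
\end{equation}
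At time $t$, all agents are in round $r=\lfloor t/\tau\rfloor$, and $r+1\ge(t+1)/\tau$.
If $r+1\le\sqrt L$, choose $y=\zeta$ in~\eqref{eq:Lambda}.
Since $r^2\nu(\zeta)^2\le\Vc(\zeta)$, \eqref{eq:state} and~\eqref{eq:dist} give
\begin{equation*}
\Lambda(t)\le C\big(\Vc(\zeta)+\Delta_0(\zeta)^2\big).
\end{equation*}
If $r+1>\sqrt L$, then $r\ge1$, and we choose $y=p(r)$.
By~\eqref{eq:state}, $L\ge1$, and~\eqref{eq:E},
\begin{equation*}
\Lambda(t)\le(1+G)^2\eta(r)^2+L\,\nu(p(r))^2\le CL\,E(r)^2\le C\Big(\Vc(\zeta)+\frac{L\,\Delta_0(\zeta)^2}{(r+1)^2}\Big).
\end{equation*}
In both cases, the factor of $\Delta_0(\zeta)^2$ is $\min\{1,L/(r+1)^2\}$, which proves~\eqref{eq:oracle}.

\emph{Proof of 1):}
Take $\zeta=P_{\Yc}[a_0]$ in~\eqref{eq:oracle}.

\emph{Proof of 2):}
Let $(x^\circ(n),u^\circ(n))\in\mathcal Z$, $0\le n<K$, be any trajectory from $x_0$.
Let $y^\circ(n)$ attain the minimum in~\eqref{eq:Lambda}, and set $\ell_n=\ell(x^\circ(n),u^\circ(n),y^\circ(n))$.
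Define
\begin{equation*}
\delta_0=\Delta_0(y^\circ(0)),\qquad \delta_n=\nrm{y^\circ(n)-y^\circ(n-1)}\quad(1\le n<K).
\end{equation*}
We first show that this trajectory has to pay for moving $y^\circ$.
By~\eqref{eq:init} and Assumption~\ref{asm:Lipschitz}, $\delta_0\le C\sqrt{\ell_0}$.
For $n\ge1$, we have $x^\circ(n)=f(x^\circ(n-1),u^\circ(n-1))$ and $g_x=f\circ g$, so
\begin{equation*}
\delta_n\le M\nrm{g_x(y^\circ(n))-x^\circ(n)}_Q+M\nrm{x^\circ(n)-g_x(y^\circ(n-1))}_Q\le M\sqrt{\ell_n}+M^2\sqrt{\ell_{n-1}} .
\end{equation*}
Thus,
\begin{equation}\label{eq:movement}
\sum_{n<K}\delta_n^2\le C\sum_{n<K}\ell_n .
\end{equation}

Next, we compare the closed loop with $y^\circ$ slowed down by the factor $\sigma=\lceil\tau\sqrt L\rceil$.
At time $t<K$, apply~\eqref{eq:oracle} with $\zeta=y^\circ(n)$, where $n=\lfloor t/\sigma\rfloor$.
We have $\min\{1,\tau\sqrt L/(t+1)\}\le2/(n+1)$ and $\Delta_0(y^\circ(n))\le\delta_0+\dots+\delta_n$.
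Each $n$ occurs for at most $\sigma$ values of $t$.
Therefore,
\begin{equation*}
J_K(x_0)\le C\sigma\sum_{n<K}\bigg[\Vc(y^\circ(n))+\Big(\frac{\delta_0+\dots+\delta_n}{n+1}\Big)^2\bigg].
\end{equation*}
Hardy's inequality~\cite[Theorem~326]{Hardy} states that every finite or infinite non-negative sequence satisfies
\begin{equation*}
\sum_n\Big(\frac{\delta_0+\dots+\delta_n}{n+1}\Big)^2\le4\sum_n\delta_n^2 .
\end{equation*}
Together with~\eqref{eq:movement}, this gives
\begin{equation*}
J_K(x_0)\le C\sigma\sum_{n<K}\big[\Vc(y^\circ(n))+\ell_n\big]=C\sigma\sum_{n<K}\Lambda(x^\circ(n),u^\circ(n)).
\end{equation*}
Taking the infimum over trajectories and using $\sigma\le2\tau\sqrt L$ proves~\eqref{eq:competitive}.
\end{IEEEproof}

If the cost for cooperation grows quadratically, the restart intervals can be capped.
The states then enter the negotiation periodically, and convergence is exponential.

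\begin{corollary}\label{cor:growth}
Let Assumptions~\ref{asm:ref}--\ref{asm:cost} hold, and let $\Vc(y)\ge\mu|y|_{\Yc}^2$ on $\Y$ for some $\mu\in(0,L]$.
Run Algorithm~\ref{alg} with $T_k=\min\{2^k,\bar T\}$, where $\bar T=2^{\bar k}\ge4B\sqrt{L/\mu}$ and $\bar k\in\mathbb N$.
Then Theorems~\ref{thm:stability} and~\ref{thm:main} remain valid, with constants independent of $\mu$ and $\bar T$.
If all delays are at most $\tau$, then also $\nrm{x(t)-g_x(y_\infty)}_Q\le C\,d_0\,2^{-t/(\tau\bar T)}$.
\end{corollary}
\begin{IEEEproof}
Nothing changes up to round $r_{\bar k+1}=2\bar T-1$.
Let $d_k=\min_{\zeta\in\Yc}\Delta_k(\zeta)$, so that $d_{\bar k}\le\Pi d_0$ by~\eqref{eq:Delta}.
For $k\ge\bar k$, \eqref{eq:anchor}, the growth condition, and~\eqref{eq:epochE} give
\begin{equation*}
d_{k+1}\le|p(r_{k+1})|_{\Yc}+2\eta(r_{k+1})\le2\sqrt{L/\mu}\;E(r_{k+1})\le2B\sqrt{L/\mu}\;d_k/\bar T\le d_k/2 .
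\end{equation*}
Let $k\ge\bar k$ and $r_k<r\le r_{k+1}$.
Since $r+1\le(k-\bar k+2)\bar T$, we have $d_k\le\Pi d_02^{\bar k-k}\le4\Pi d_02^{-(r+1)/\bar T}$.
Lemma~\ref{lm:epoch} gives $\nrm{p(r)-a_k}\le2d_k$ and $\eta(r)\le Bd_k$.
Moreover, $\nrm{a_{k+1}-a_k}\le2d_k+d_{k+1}\le3d_k$.
Hence $a_k$ converges to some $y_\infty\in\Yc$ with $\nrm{a_k-y_\infty}\le6d_k$, and
\begin{equation}\label{eq:exp}
\eta(r)+\nrm{p(r)-y_\infty}\le C\,d_0\,2^{-(r+1)/\bar T}.
\end{equation}
For $r\le r_{\bar k}$, the exponential factor is at least $1/2$, and~\eqref{eq:exp} follows from~\eqref{eq:dist} and~\eqref{eq:Delta} with $\zeta=P_{\Yc}[a_0]$.
By~\eqref{eq:state}, this proves convergence and the exponential bound.

The other claims use Lemma~\ref{lm:comparison} only with $k=0$, so it remains to extend that case to $r>r_{\bar k+1}$.
For such $r$ and any $\zeta\in\Y$, we have $d_0\le\Delta_0(\zeta)+|\zeta|_{\Yc}\le\Delta_0(\zeta)+r\nu(\zeta)$.
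By~\eqref{eq:exp}, $\eta(r)+\nrm{p(r)-p(0)}\le Cd_0$, which gives~\eqref{eq:dist}.
If $r_k<r\le r_{k+1}$, then~\eqref{eq:epochmono} and~\eqref{eq:epochE} yield
\begin{equation*}
E(r)\le2B^2d_{k-1}/\bar T\le Cd_02^{-(r+1)/\bar T}/\bar T\le Cd_0/(r+1),
\end{equation*}
which gives~\eqref{eq:E}.
\end{IEEEproof}

%===============================================================================
\section{Consensus on a path}\label{sec:example}
This section uses one example to show that Theorem~\ref{thm:main} is sharp and that the earlier schemes do not satisfy~\eqref{eq:competitive}.
Let $x_i(t+1)=u_i(t)$ and $y_i=x_i$ be scalar, with $\mathcal Z_i=[-2,2]^2$, $\Y_i=[-1,1]$, $g_i(y)=(y,y)$, $Q_i=R_i=1$, and terminal equality constraints.
For every $N$, $W_i(x,y)=(x-y)^2$, and the optimal input is $y$.
The graph is the path $1,2,\dots,m$, and
\begin{equation*}
\Vc(y)=w\sum_{i=1}^{m-1}(y_{i+1}-y_i)^2,\qquad w\ge1/8 .
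\end{equation*}
Assumptions~\ref{asm:ref}--\ref{asm:Lipschitz} hold, all agent constants are absolute numbers, and we may take $L=8w$.

We use two elementary estimates.
Let $\osc(x)=\max_ix_i-\min_ix_i$.
Expanding $x_j-x_i$ along $x_i,y_i,\dots,y_j,x_j$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:osc}
\Lambda(x,u)\ge\frac{\osc(x)^2}{2+(m-1)/w}.
\end{equation}
Moving from $x_0\in\Y$ to $\gamma\mathbf 1\in\Yc$ in $T$ equal steps, and choosing $y=x$ in~\eqref{eq:Lambda}, gives
\begin{equation}\label{eq:line}
J_\infty^*(x_0)\le\nrm{x_0-\gamma\mathbf 1}^2/T+T\,\Vc(x_0).
\end{equation}

\subsection{Limits of local control}
\begin{definition}
A controller is \emph{$\tau$-local} if $u_i(t)$ is a function of the initial states of those agents whose graph distance from $i$ is at most $t/\tau$.
This function may depend arbitrarily on $i$, $t$, and all problem data.
\end{definition}

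This covers every deterministic controller whose messages need $\tau$ steps per edge, regardless of message size, memory, and computing power.
A controller with a finite competitive ratio must leave cooperative equilibria at rest, since $J_\infty^*=0$ there.

\begin{theorem}\label{thm:lower}
Let $L=8w\ge1$, let $\tau,n\in\mathbb N$ with $n\ge2w$, and let $m=3n+1$.
There is $x_0\in\mathcal X_N\setminus\Yc_x$ such that every $\tau$-local controller that leaves cooperative equilibria at rest satisfies
\begin{equation*}
J_\infty(x_0)\ge\frac{\tau\sqrt L}{34}\,J_\infty^*(x_0),\qquad\text{and}\qquad \Lambda(x(t),u(t))\ge\frac{\tau^2L\,d_0^2}{32\,t^2}\quad\text{at }t=\tau n,
\end{equation*}
where $d_0=|x_0|_{\Yc}$ agrees with the quantity in~\eqref{eq:rate}.
\end{theorem}
\begin{IEEEproof}
Let $x_0=\xi$ with $\xi_i=\min\{1,\max\{0,(i-n-1)/n\}\}$.
Then $\Vc(\xi)=w/n$ and $d_0^2\le\nrm{\xi-\frac12\mathbf 1}^2\le m/4\le n$.
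Up to time $\tau n$, agent $1$ cannot distinguish $\xi$ from $0$, and agent $m$ cannot distinguish $\xi$ from $\mathbf 1$.
Hence $x_1(t)=0$ and $x_m(t)=1$ for $t\le\tau n$.
By~\eqref{eq:osc} and $n\ge2w$, the stage cost at these times is at least $w/(4n)\ge wd_0^2/(4n^2)$.
This proves the second claim and $J_\infty(\xi)\ge\tau w/4$.
On the other hand, \eqref{eq:line} with $\gamma=\frac12$ and $T=\lceil n/\sqrt w\rceil\le2n/\sqrt w$ gives $J_\infty^*(\xi)\le3\sqrt w$.
The first claim follows since $12\sqrt8<34$.
\end{IEEEproof}

\begin{remark}\label{rem:needed}
Without Assumption~\ref{asm:Lipschitz}, a ratio independent of $m$ may be impossible.
Take $w=1$ and change the output to $y_i=x_i^{1/3}$, so that $g_i(y)=(y^3,y^3)$.
Assumptions~\ref{asm:ref}--\ref{asm:cost} still hold.
Fix $\beta\in(0,1)$ and start at the equilibrium with outputs $\beta\xi$.
Under any controller as in Theorem~\ref{thm:lower}, $x_1(t)=0$ and $x_m(t)=\beta^3$ for $t\le n$.
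In~\eqref{eq:Lambda}, either $|y_m-y_1|\ge0.9\beta$ and thus $\Vc(y)\ge\beta^2/(4n)$, or $\ell$ exceeds a positive number independent of $n$.
Hence $J_\infty\ge\beta^2/4$ for large $n$.
Moving the outputs to $\frac\beta2\mathbf 1$ in $T=\lceil3\beta^2n\rceil$ equal steps costs at most $9\beta^6n/T+T\beta^2/n\le7\beta^4$ for $n\ge\beta^{-2}$.
The ratio is thus at least $1/(28\beta^2)$, which is unbounded as $\beta\to0$.
\end{remark}

\subsection{Comparison with earlier schemes}
Let $w=1$.
For the sequential scheme~\cite[Algorithm~1]{KMA}, each agent uses its own initial output as its initial guess for the neighbors, so that cooperative equilibria stay at rest.
For the scheme of~\cite{KMAdynamic}, we take period one, a quadratic penalty on changes of the cooperation output with the same weight for all agents, and a fixed horizon.
The horizon fixes the factor $\lambda>0$ by which that scheme scales this penalty and $\Vc$.
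Both schemes communicate without delay.

\begin{proposition}\label{prop:old}
Let $e_i=i-(m+1)/2$ and $x_0=e/m$.
Then $J_\infty^*(x_0)\le2$.
There is an absolute constant $c_0>0$ such that, for all sufficiently large $m$, $J_\infty(x_0)\ge c_0m$ for the scheme of~\cite{KMA} and $J_\infty(x_0)\ge c_0m/\lambda$ for the scheme of~\cite{KMAdynamic}.
\end{proposition}
\begin{IEEEproof}
We have $\nrm e^2=m(m^2-1)/12$ and $\Vc(x_0)\le1/m$.
Hence~\eqref{eq:line} with $\gamma=0$ and $T=m$ gives $J_\infty^*(x_0)\le2$.
Let $\mathcal L$ be the Laplacian of the path, and note that $e^\top\mathcal Lx=x_m-x_1$.
In both schemes, $x(t+1)=y_{\mathrm c}^*(t)$.

In the sequential scheme, $x(1)=x_0$.
For $t\ge1$, $x_i(t+1)$ is the mean of $x_i(t)$, $x_{i-1}(t+1)$, and $x_{i+1}(t)$, where missing neighbors are omitted.
All states therefore stay in $[-\frac12,\frac12]$.
We can write the update as $S(x(t+1)-x(t))=-\mathcal Lx(t)$, where $S$ is lower bidiagonal with diagonal $(2,3,\dots,3,2)$ and subdiagonal entries $-1$.
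The vector $b=S^\top e$ has entries $b_1=e_1-1$, $b_i=2e_i-1$ for $1<i<m$, and $b_m=2e_m$.
Consequently,
\begin{equation*}
|b_i|\le m,\qquad|b^\top\mathbf 1|\le m,\qquad b^\top x_0=m^2/6-O(m),\qquad b^\top(x(t+1)-x(t))\ge-1 .
\end{equation*}
For $t\le m^2/12$, it follows that $m^2/12-O(m)\le b^\top x(t)\le m^2\osc(x(t))+m$.
Thus $\osc(x(t))\ge1/13$ at these times if $m$ is large.
Summing~\eqref{eq:osc} proves the first bound.

The scheme of~\cite{KMAdynamic} minimizes $\nrm{y-x(t)}^2+\lambda\Vc(y)$ plus a non-negative multiple of $\nrm{y-x(t)}^2$.
Hence $x(t+1)=(I+\lambda_t\mathcal L)^{-1}x(t)$ with $0<\lambda_t\le\lambda$.
This matrix is stochastic, so all states stay in $[-\frac12,\frac12]$, the constraints are inactive, and $e^\top(x(t+1)-x(t))\ge-\lambda$.
For $t\le m^2/(24\lambda)$, we get $(m^2-2)/24\le e^\top x(t)\le\frac12m^2\osc(x(t))$.
Again $\osc(x(t))\ge1/13$ for large $m$, and~\eqref{eq:osc} proves the second bound.
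\end{IEEEproof}

From the same initial states, the cost of Algorithm~\ref{alg} with $\tau=1$ and unit delays is bounded independently of $m$ by Theorem~\ref{thm:main}.
Moreover, Corollary~\ref{cor:growth} applies with $\mu=4/m^2$ and gives a time constant of order $m$, whereas the sequential scheme needs at least of order $m^2$ steps to approach consensus.

%===============================================================================
\section{Conclusion}\label{sec:conclusion}
For smooth convex cooperative tasks, we have given a parallel, non-iterative distributed MPC scheme that retains the region of attraction of~\cite{KMA} and converges to a single cooperative equilibrium under arbitrary finite delays.
With delays bounded by $\tau$ and an additional Lipschitz condition on the agents, its cost is within a factor of order $\tau\sqrt L$ of the centralized optimum.
No $\tau$-local controller attains a smaller order uniformly in the network size.

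The analysis is nominal, and the agent constants have not been optimized.
Disturbances, coupling constraints, periodic tasks, and non-convex costs remain to be studied from this point of view.

\begin{thebibliography}{99}

\bibitem{Mueller2012}
M.~A. M\"uller, M.~Reble, and F.~Allg\"ower.
Cooperative control of dynamically decoupled systems via distributed model predictive control.
\emph{Int. J. Robust Nonlinear Control}, 22(12):1376--1397, 2012.

\bibitem{KMA}
M.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower.
Distributed MPC for self-organized cooperation of multiagent systems.
\emph{IEEE Trans. Autom. Control}, 2024. Extended version: arXiv:2210.10128.

\bibitem{Limon2008}
D.~Limon, I.~Alvarado, T.~Alamo, and E.~F. Camacho.
MPC for tracking piecewise constant references for constrained linear systems.
\emph{Automatica}, 44(9):2382--2387, 2008.

\bibitem{Limon2018}
D.~Limon, A.~Ferramosca, I.~Alvarado, and T.~Alamo.
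Nonlinear MPC for tracking piece-wise constant reference signals.
\emph{IEEE Trans. Autom. Control}, 63(11):3735--3750, 2018.

\bibitem{JKoehler2020}
J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower.
A nonlinear tracking model predictive control scheme for dynamic target signals.
\emph{Automatica}, 118:109030, 2020.

\bibitem{KMAperiodic}
M.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower.
Distributed model predictive control for periodic cooperation of multi-agent systems.
\emph{IFAC-PapersOnLine}, 56(2):3158--3163, 2023.

\bibitem{KMAdynamic}
M.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower.
Distributed model predictive control for dynamic cooperation of multi-agent systems.
arXiv:2504.00225, 2025.

\bibitem{Bai2026}
N.~Bai, T.~Liu, Q.~Wang, and Z.~Duan.
Distributed model predictive control for optimal consensus of constrained heterogeneous multi-agent systems.
arXiv:2608.28180, 2026.

\bibitem{Pierer2026}
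M.~Pierer von Esch, A.~V\"olz, and K.~Graichen.
Asynchronous sensitivity-based distributed NMPC.
arXiv:2607.03412, 2026.

\bibitem{Langbort2010}
C.~Langbort and J.-C. Delvenne.
Distributed design methods for linear quadratic control and their limitations.
\emph{IEEE Trans. Autom. Control}, 55(9), 2010.

\bibitem{Shin2023}
S.~Shin, Y.~Lin, G.~Qu, A.~Wierman, and M.~Anitescu.
Near-optimal distributed linear-quadratic regulator for networked systems.
\emph{SIAM J. Control Optim.}, 61(3), 2023.

\bibitem{Lin2022}
Y.~Lin, J.~Gan, G.~Qu, Y.~Kanoria, and A.~Wierman.
Decentralized online convex optimization in networked systems.
In \emph{Proc. Int. Conf. Mach. Learn.}, 2022.

\bibitem{Jovanovic2005}
M.~R. Jovanovi\'c and B.~Bamieh.
On the ill-posedness of certain vehicular platoon control problems.
\emph{IEEE Trans. Autom. Control}, 50(9), 2005.

\bibitem{Cao2010}
Y.~Cao and W.~Ren.
Optimal linear-consensus algorithms: An LQR perspective.
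\emph{IEEE Trans. Syst., Man, Cybern. B}, 40(3), 2010.

\bibitem{Keviczky2008}
T.~Keviczky and K.~H. Johansson.
A study on distributed model predictive consensus.
arXiv:0802.4450, 2008.

\bibitem{Carron2020}
A.~Carron and M.~N. Zeilinger.
Model predictive coverage control.
\emph{IFAC-PapersOnLine}, 53(2):6107--6112, 2020.

\bibitem{Han2026}
S.~Han, B.~Hou, and C.~J. Ong.
Output consensus on periodic references for constrained multi-agent systems under a switching network.
arXiv:2601.03767, 2026.

\bibitem{Nesterov1983}
Y.~Nesterov.
A method of solving a convex programming problem with convergence rate $O(1/k^2)$.
\emph{Soviet Math. Dokl.}, 27:372--376, 1983.

\bibitem{Auslender2006}
A.~Auslender and M.~Teboulle.
Interior gradient and proximal methods for convex and conic optimization.
\emph{SIAM J. Optim.}, 16(3):697--725, 2006.

\bibitem{Tseng2008}
P.~Tseng.
On accelerated proximal gradient methods for convex-concave optimization.
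Manuscript, University of Washington, 2008.

\bibitem{Necoara2019}
I.~Necoara, Y.~Nesterov, and F.~Glineur.
Linear convergence of first order methods for non-strongly convex optimization.
\emph{Math. Program.}, 175:69--107, 2019.

\bibitem{Awerbuch1985}
B.~Awerbuch.
Complexity of network synchronization.
\emph{J. ACM}, 32(4):804--823, 1985.

\bibitem{Olshevsky2017}
A.~Olshevsky.
Linear time average consensus and distributed optimization on fixed graphs.
\emph{SIAM J. Control Optim.}, 55(6), 2017.

\bibitem{Scaman2017}
K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e.
Optimal algorithms for smooth and strongly convex distributed optimization in networks.
In \emph{Proc. Int. Conf. Mach. Learn.}, 2017.

\bibitem{Lunardi}
A.~Lunardi.
\emph{Interpolation Theory}.
Edizioni della Normale, Pisa, 3rd edition, 2018.

\bibitem{Hardy}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
\emph{Inequalities}.
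Cambridge University Press, 2nd edition, 1952.

\end{thebibliography}

%===============================================================================
\section{Appendix}
\subsection{Proof of Lemma~\ref{lm:smooth}}
\begin{IEEEproof}
Let $\bar L=\max_iL_i$, and partition the agents into $\chi$ classes, none of which contains two neighbors.
Suppose first that $y,y+d\in\Y$ and that $d$ is supported on one class.
No term $\Vc_{ij}$ involves two moved agents, so the change of $\Vc$ is the sum of the changes caused by the single blocks.
Applying the Lipschitz bound of Assumption~\ref{asm:cost} to each block gives
\begin{equation*}
\Vc(y+d)\le\Vc(y)+\nabla\Vc(y)^\top d+\tfrac{\bar L}2\nrm d^2 .
\end{equation*}

Next, let $y,y+\chi d\in\Y$, and split $d=d^1+\dots+d^\chi$ according to the classes.
The points $y+\chi d^j$ lie in the product set $\Y$, and their mean is $y+d$.
By convexity and the previous bound,
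\begin{equation}\label{eq:short}
\Vc(y+d)\le\Vc(y)+\nabla\Vc(y)^\top d+\tfrac{\chi\bar L}2\nrm d^2 .
\end{equation}

Finally, take any $y,y'\in\Y$, and let $\psi(s)=\Vc(y+s(y'-y))$ and $\kappa=\chi\bar L\nrm{y'-y}^2$.
If $h>0$ and $s,s+h\in[\chi h,1-\chi h]$, then~\eqref{eq:short} applies to the step from $s$ to $s+h$ and to the reverse step.
Adding the two inequalities gives $\psi'(s+h)-\psi'(s)\le\kappa h$.
Hence $\psi'(s)-\kappa s$ is non-increasing on $(0,1)$, and by continuity on $[0,1]$.
Integration yields $\psi(1)\le\psi(0)+\psi'(0)+\kappa/2$, which implies~\eqref{eq:smooth}.
\end{IEEEproof}

\end{document}
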